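# Optimality of Bagging: The Narrowest Smoothers with Finite von Mises Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagging replaces the value of a statistical functional at a distribution $F$ by its average over the empirical distributions of $M$ draws from $F$. Buja and Stuetzle (2016) showed that the result always has a von Mises expansion of length $M+1$, and they proposed this length as an inverse measure of smoothness.

We ask whether another way of averaging can achieve the same length while staying closer to $F$. At a continuous $F$ it cannot, if it leaves linear functionals unchanged: it must average over distributions with at most $M$ atoms, and bagging is the unique narrowest choice. On a sample space of $d$ points the answer is different. There the best smoother of length $M+1$ is as narrow as bagging with a resample size of order $M+M^2/d$, uniformly in $M$ and $d$. The constant is asymptotically one both for $1\ll d\ll M$ and for $1\ll M\ll d$, and bagging is asymptotically optimal if and only if $d/M\to\infty$.

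## 1 Notations, Definitions and Assumptions for General Smoothers

Let $\mathcal P$ be the set of probability measures on a standard Borel sample space, and write $Ff=\int f\,dF$. We call $F$ *continuous* if it has no atoms. Functionals $\theta:\mathcal P\to\mathbb R$ are taken to be bounded and measurable. Buja and Stuetzle (2016) extend the bagging of Breiman (1996) to functionals by setting
$$\theta^B_M(F)=\mathbf E\,\theta(F_M),$$
where $F_M$ is the empirical distribution of $M\ge1$ independent draws from $F$. They also remark that one could average over other distributions near $F$. Our aim is to compare bagging with all such averages.

A *smoother* $K$ assigns to each $F$ a probability measure $K_F$ on $\mathcal P$. The letter $G$ will denote a random distribution with law $K_F$, and the smoothed functional is
$$\theta^S(F)=\mathbf E\,\theta(G).$$
We say that $K$ has *degree $M$* if $\theta^S((1-s)F+sH)$ is a polynomial of degree at most $M$ in $s\in[0,1]$, for all $\theta$, $F$ and $H$. This holds whenever every $\theta^S$ has an exact von Mises expansion of length $M+1$. We say that $K$ is *unbiased* if it leaves linear functionals unchanged, that is, $\mathbf E\,Gf=Ff$ for all $F$ and all bounded measurable $f$. Bagging has both properties.

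The price of smoothness is that $G$ differs from $F$. We measure it by the squared *bandwidth*
$$h^2(K,F)=\sup_{|f|\le1}\mathbf E\,(Gf-Ff)^2,\qquad h^2(K)=\sup_F h^2(K,F).$$
For unbiased $K$, the number $h^2(K,F)$ is the largest distortion $|\theta^S(F)-\theta(F)|$ among the functionals $\theta(F)=g(Ff)$ with $|f|\le1$ and $|g''|\le2$. Bagging has $h^2(K)=1/M$, attained at every $F$ that gives mass $1/2$ to some set. We therefore call $1/h^2(K)$ the *effective resample size* of $K$. On a sample space of $d\ge2$ points, let $m(M,d)$ be its supremum over all smoothers of degree $M$, and let $m_0(M,d)$ be the supremum over the unbiased ones.

The question is whether the effective resample size can exceed the degree. Theorems 1 and 2 show that at continuous distributions an unbiased smoother cannot do better than bagging, and can do as well only by coinciding with it. Theorem 5 shows that $m(M,d)$ and $m_0(M,d)$ are of order $M+M^2/d$. Finite $d$ is of statistical interest because a resampling scheme applied to $N$ distinct observations works on $d=N$ points.

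For $d=2$ bagging is the Bernstein operator. Berens and DeVore (1980) proved that it has the smallest variance among unbiased smoothers of degree $M$ that preserve convexity of all orders. Bustamante and Quesada (2006) and de la Cal and Cárcamo (2007) weakened this hypothesis to positivity of the coefficients in the Bernstein basis; see also Aldaz and Render (2010). In statistical terms, that positivity says that $G$ can be generated from $M$ draws, in which case optimality belongs to the theory of unbiased estimation (Halmos 1946). We make no such assumption. Without it the conclusion fails for $d=2$: the unbiased operators of Gavrea (1996) have effective resample size of order $M^2$, which is best possible by a theorem of Korovkin (see Kopotun et al. 2016).

In several variables, positive kernels with errors of order $M^{-2}$ are known on simplices of fixed dimension (Slot 2022). On spheres the dependence on dimension is known as well (Newman and Shapiro 1964, Fang and Fawzi 2021). A change of regime at $d\approx M$ also occurs, up to logarithms, in quantum mean estimation (Cornelissen, Hamoudi and Jerbi 2022), where the lower bounds concern algorithms rather than arbitrary polynomials. We know of no earlier result showing that the Bernstein operator becomes optimal among all positive polynomial operators in high dimension.

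## 2 Preliminaries 1: Smoothers as Polynomials

Let $K$ have degree $M$. Fix distributions $H_1,\dots,H_d$, and write $F^p=\sum p_iH_i$ for $p$ in the probability simplex. Then $\theta^S(F^p)$ is a polynomial of total degree at most $M$ in $p$. Indeed, Lagrange interpolation in one coordinate at a time shows that it is a polynomial on a small interior box. Restriction to lines bounds the total degree, and segments from the center of the box carry the identity to the whole simplex.

Since $\sum p_i=1$, we can make the polynomial homogeneous of degree $M$. Its coefficients are fixed linear combinations of finitely many of its values, so
$$K_{F^p}=\sum_{|\nu|=M}p^\nu\mu_\nu \tag{1}$$
with finite *signed* measures $\mu_\nu$. With respect to $\sum|\mu_\nu|$, the law of $G$ thus has a density $\ell(p,G)$ that is a form of degree $M$ in $p$. For almost every $G$ this form is nonnegative at all rational points of the simplex, hence on all of it.

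Suppose in addition that $K$ is unbiased. Given $F$ and a finite partition, let $A_1,\dots,A_d$ be the cells of positive $F$-mass, and take $H_i=F(\cdot\mid A_i)$. The other cells almost surely receive no mass from $G$. Likewise, $p_i=0$ forces $G(A_i)=0$ almost surely. A form that vanishes on the face $p_i=0$ is divisible by $p_i$, and we conclude:
$$\text{if an event }\mathcal E\text{ implies }G(A_i)>0\text{ for all }i\in I,\text{ then }\prod_{i\in I}p_i\text{ divides }K_{F^p}(\mathcal E). \tag{2}$$

Lower bounds on the bandwidth will come from random choices of $f$. Giving $f$ independent random signs on the cells of a finite partition $\Pi$ shows that, for any smoother,
$$h^2(K,F)\ \ge\ \mathbf E\sum_{A\in\Pi}\big(G(A)-F(A)\big)^2. \tag{3}$$

## 3 Preliminaries 2: Polynomials on the Sphere

The material of this section is classical (Szegő 1975) and is needed only for finite sample spaces. There we identify $F$ with its probability vector $p$, and we write $p_i=u_i^2$ with $u$ on the unit sphere of $\mathbb R^d$. On the sphere, the polynomials of degree at most $M$ in $p$ are exactly the polynomials of degree at most $2M$ in $u$ that are invariant under changes of sign of the coordinates.

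Let $\sigma$ be the uniform distribution on the sphere. For a unit vector $v$, the variable $x=\langle u,v\rangle$ has density proportional to $(1-x^2)^{(d-3)/2}$ under $\sigma$. Its orthogonal polynomials are the Gegenbauer polynomials $P_n$, which we normalize by $P_n(1)=1$. They satisfy
$$(1-x^2)P_n''-(d-1)xP_n'+n(n+d-2)P_n=0, \tag{4}$$
and $P_n(\langle u,v\rangle)$ is a spherical harmonic of degree $n$ in each argument. The recurrence $(2n+d-2)xP_n=(n+d-2)P_{n+1}+nP_{n-1}$ shows by induction that $1\le P_n(x)\le P_{n+1}(x)$ for $x\ge1$.

Let $\cos\varphi_n$ be the largest zero of $P_n$, and let $j_d$ be the first positive zero of the Bessel function $J_{(d-3)/2}$. It is known that $j_d/d\to1/2$ as $d\to\infty$ (Watson 1944, chap. 15). For all $n\ge1$ and $d\ge2$,
$$\frac{j_d}{n+d/2}\le\varphi_n\le\frac{j_d}{n}. \tag{5}$$
To see this, put $\lambda=(d-2)/2$. The functions $\sin^\lambda\!\varphi\,P_n(\cos\varphi)$ and $\sqrt\varphi\,J_{\lambda-1/2}(k\varphi)$ solve $y''+Vy=0$ with
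$$V=(n+\lambda)^2+\frac{\lambda(1-\lambda)}{\sin^2\varphi}\qquad\text{and}\qquad V=k^2+\frac{\lambda(1-\lambda)}{\varphi^2},$$
respectively, and their Wronskian tends to zero at $0$. On $(0,\pi/2]$ we have $0\le\sin^{-2}\varphi-\varphi^{-2}\le1$. Sturm comparison with $k=n$ and $k=n+d/2$ now gives (5).

These zeros govern how concentrated a polynomial density can be. If $u$ has a $\sigma$-density that is a polynomial of degree at most $2n$, then
$$\mathbf E\,|u-v|^2\ \ge\ 1-|\mathbf Eu|^2\ \ge\ \sin^2\varphi_{n+1}\qquad\text{for all }v\in\mathbb R^d. \tag{6}$$
Indeed, averaging the density over the rotations about any axis gives a nonnegative polynomial of degree at most $2n$ in the coordinate $x$ along that axis. Gauss quadrature with $n+1$ nodes then gives $\mathbf Ex\le\cos\varphi_{n+1}$.

In the other direction, let $\kappa_n(x)$ be the multiple of $\big[P_{n+2}(x)/(x^2-\cos^2\varphi_{n+2})\big]^2$ that has $\sigma$-integral one. It is an even polynomial of degree $2n$. Since $P_{n+2}$ is orthogonal to polynomials of lower degree,
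$$\int(1-x^2)\,\kappa_n(x)\,d\sigma=\sin^2\varphi_{n+2}\le j_d^2/n^2. \tag{7}$$

## 4 A Warm-Up Exercise: Beating Bagging in One Direction

A small example shows what negative coefficients in (1) can do. Fix a set $A$, and let $p=F(A)$ and $q=1-p$. Draw a weight $t$ equal to $0,\ \frac27,\ \frac57,\ 1$ with the respective probabilities
$$\frac{q(5q-p)^2}{25},\qquad\frac{84\,pq^2}{25},\qquad\frac{84\,p^2q}{25},\qquad\frac{p(5p-q)^2}{25}.$$
These add up to $(p+q)^3=1$. Let $G$ put mass $t$ on one draw from $F(\cdot\mid A)$ and mass $1-t$ on one draw from $F(\cdot\mid A^c)$.

Whenever a draw from $F(\cdot\mid A)$ is needed, the probability contains a factor $p$, which cancels the denominator of the conditional distribution. The same holds for $A^c$ and $q$. The smoother therefore has degree 3. Direct calculation gives $\mathbf Et=p$ and $\mathbf E\,t(1-t)=24pq/35$, so it is unbiased and
$$\operatorname{Var}G(A)=\frac{11}{35}\,pq<\frac13\,pq.$$

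On two points this is a strict improvement over bagging with $M=3$. At a continuous $F$, however, $G$ has only two atoms, and it is worse than bagging for functions $f$ that oscillate within $A$ and $A^c$. Each atom uses up one factor of the polynomial. The next section turns this observation into a proof.

## 5 The Optimality of Bagging at Continuous Distributions

Let $K$ be unbiased and of degree $M$. Choose a refining sequence of finite partitions $\Pi_n$ that generates the Borel sets, and fix any $F$.

By (2), the probability that $G$ charges $M+1$ given cells is a form of degree $M$ divisible by $M+1$ distinct variables, so it is zero. Almost surely, then, $G$ charges at most $M$ cells of every $\Pi_n$. The number of charged cells is nondecreasing in $n$, hence eventually constant. From then on each charged cell passes its whole mass to a single subcell, and these nested cells shrink to points. This gives a converse to the theorem of Buja and Stuetzle:

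**Theorem 1:** *An unbiased smoother of degree $M$ averages only over distributions supported on at most $M$ points.*

Now let $F$ be continuous. For any distribution $H$, the sum $\sum_{A\in\Pi_n}H(A)^2$ decreases to the $H\times H$-measure of the diagonal, which is $\sum_xH\{x\}^2$. For $H=F$ the limit is zero. Passing to the limit in (3) and using Theorem 1, we get
$$h^2(K,F)\ \ge\ \mathbf E\sum_xG\{x\}^2\ \ge\ \frac1M .$$

Suppose that equality holds. Then $K_F(\mathcal U)=1$, where $\mathcal U$ is the event that $G$ is uniform on $M$ distinct points. It remains to show that these points are independent draws from $F$.

Fix one of the partitions. Let $A_1,\dots,A_d$ be its cells of positive mass, let $p^0_i=F(A_i)$, and define $F^p$ as for (2), so that $F^{p^0}=F$. For $|\nu|=M$ put
$$\mathcal U_\nu=\mathcal U\cap\{G(A_i)=\nu_i/M\text{ for all }i\}.$$
We first show that $K_{F^p}(\mathcal U_\nu)$ is a single monomial.

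In a finer partition $\Pi_n$, take a set $J$ of $M$ cells of positive mass, of which $\nu_i$ lie in $A_i$. Let $\mathcal U_J$ be the part of $\mathcal U$ on which $G$ charges all cells in $J$. By (2), applied to $\Pi_n$, the probability of $\mathcal U_J$ is a constant times the product of the masses of these cells. Replacing $F$ by $F^p$ multiplies the mass of each cell in $A_i$ by $p_i/p_i^0$, so
$$K_{F^p}(\mathcal U_J)=K_F(\mathcal U_J)\prod_i(p_i/p_i^0)^{\nu_i}.$$
The events $\mathcal U_J$ are disjoint, and up to null sets their union increases to $\mathcal U_\nu$ as $n\to\infty$. Hence $K_{F^p}(\mathcal U_\nu)=c_\nu p^\nu$ for constants $c_\nu$.

Consider the form
$$R(p)=\Big(\sum_ip_i\Big)^M-\sum_{|\nu|=M}c_\nu p^\nu .$$
On the simplex it equals $K_{F^p}(\mathcal U^c)$, and unbiasedness gives
$$\frac{p_i}{M}\,\frac{\partial R}{\partial p_i}
=p_i-\sum_\nu\frac{\nu_i}{M}\,c_\nu p^\nu
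=\int_{\mathcal U^c}G(A_i)\,K_{F^p}(dG)\ \in\ [0,R(p)].$$
Along any segment from $p^0$ to another interior point we therefore have $|R'|\le\text{const}\cdot R$. Since $R(p^0)=0$, Gronwall's inequality shows that $R$ vanishes on the interior of the simplex, and by homogeneity everywhere.

Thus the $c_\nu$ are the multinomial coefficients. The masses that $G$ gives to the cells of any $\Pi_n$ have the same joint law as those of $F_M$, and these laws determine $K_F$. We have proved:

**Theorem 2:** *If $K$ is an unbiased smoother of degree $M$ and $F$ is continuous, then*
$$h^2(K,F)\ge 1/M .$$
*Equality holds if and only if $\theta^S(F)=\theta^B_M(F)$ for every functional $\theta$.*

The statement applies to each continuous $F$ separately, and it needs no invariance or shape preservation. The warm-up shows that the supremum over $f$ in the bandwidth is essential.

## 6 Narrow Smoothers on Finite Sample Spaces

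From now on the sample space is $\{1,\dots,d\}$, and $c$ and $C$ denote positive absolute constants. We give three constructions.

**Shortening the expansion of a bagged functional.** We imitate bagging with resample size $T$ by a smoother of smaller degree $M$. The method is a vector version of the truncation of $x^T$ in Newman and Rivlin (1976). As in quantum query algorithms (Beals et al. 2001), probabilities will be squares of polynomials.

The probabilities of the $d^T$ ordered resamples are the squared coordinates of the unit vector $\Psi(u)=u^{\otimes T}$. Let $\Psi_k$ be the coordinatewise projection of $\Psi$ on the spherical harmonics of degree $k$, and expand $x^T=\sum_ka_kP_k(x)$. Projecting the identity $\langle\Psi(u),\Psi(v)\rangle=\langle u,v\rangle^T$ in both arguments gives
$$\langle\Psi_k(u),\Psi_l(v)\rangle=\mathbf 1_{k=l}\,a_kP_k(\langle u,v\rangle).$$
In particular, for every $u$ the vectors $\Psi_k(u)$ are orthogonal, with squared lengths $a_k$ that add up to one. Put
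$$\delta=\sum_{k>M}a_k,\qquad\Phi(u)=(1-\delta)^{-1/2}\sum_{k\le M}\Psi_k(u).$$
The bound below will show that $\delta<1$. Then $|\Phi|=1$ and $\langle\Phi,\Psi\rangle=\sqrt{1-\delta}$.

Draw an ordered resample with probabilities given by the squared coordinates of $\Phi(u)$, and let $G$ be its empirical distribution. The projections commute with changes of sign, so each coordinate of $\Phi$ is even or odd in each $u_i$. Its square is thus a polynomial of degree at most $M$ in $p$, and we have a smoother of degree $M$. By Cauchy–Schwarz, its total variation distance from $T$-bagging is at most
$$\tfrac12\,|\Phi-\Psi|\,|\Phi+\Psi|=\sqrt\delta .$$

To bound $\delta$, let $x_1,\dots,x_M$ be the zeros of $P_M$, which are symmetric about $0$, and put
$$r_i=\frac1{1-x_i^2}=\frac12\Big(\frac1{1-x_i}+\frac1{1+x_i}\Big),\qquad\tau=M+\frac{M(M-1)}{d-1}.$$
Equation (4) and its derivative give $P_M'(1)=\tau$ and $P_M''(1)=\tau(\tau-1)(d-1)/(d+1)$. Hence $\sum r_i=\sum(1-x_i)^{-1}=\tau$, and
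$$\sum r_i^2\le\sum(1-x_i)^{-2}=\tau^2-P_M''(1)=\frac{\tau(2\tau+d-1)}{d+1}\le\frac{3\tau^2}{\min(d,M)} .$$
For $y>0$ and $x=\sqrt{1+y}$ we have $\delta P_M(x)\le x^T$ and $P_M(x)^2=\prod(1+yr_i)$. If $T\le(1-\varepsilon)\tau$, it follows that
$$2\log\delta\ \le\ T\log(1+y)-\sum\log(1+yr_i)\ \le\ -\varepsilon\tau y+\frac{3\tau^2y^2}{2\min(d,M)} .$$
The minimum of the right side is $-\varepsilon^2\min(d,M)/6$. The outcome is:

**Theorem 3:** *Let $0<\varepsilon<1$ and $1\le T\le(1-\varepsilon)\big(M+\frac{M(M-1)}{d-1}\big)$. On $d$ points there is a smoother of degree $M$ such that, for all $F$ and all functionals $0\le\theta\le1$,*
$$|\theta^S(F)-\theta^B_T(F)|\le\exp\big(-\varepsilon^2\min(d,M)/24\big).$$

This smoother has $h^2(K)\le1/T+4\sqrt\delta$. Take $T=\lfloor(1-\varepsilon)\tau\rfloor\le M^2$ with $\varepsilon$ fixed. If $M\to\infty$ and $d\ge M^{1/4}$, the second term is negligible. Since $\varepsilon$ is arbitrary,
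$$m(M,d)\ge(1-o(1))\,(M+M^2/d)\qquad(M\to\infty,\ d\ge M^{1/4}). \tag{8}$$

**Very small sample spaces.** For $d\le M^{1/4}$ we use a kernel of the classical kind. Let $r=\lfloor\sqrt M\rfloor$ and $n=M-r$. Draw $V$ on the sphere with $\sigma$-density proportional to $x^{2r}\kappa_n(x)$, where $x=\langle u,V\rangle$, and set $G_i=V_i^2$. The law of $G$ is polynomial of degree $2M$ in $u$ and invariant under changes of sign, so the smoother has degree $M$.

Put $y=1-x^2$ and $s=\sin^2\varphi_{n+2}$, and note that $rs\to0$. From (7) and the inequalities $(1-y)^r\ge1-ry$ and $y(1-y)^r\le1/r$ we get
$$\mathbf Ey\le\frac{s}{1-rs},\qquad\mathbf Ey^2\le\frac{s}{r(1-rs)} .$$
Write $V=xu+\sqrt y\,W$, where $W$ is a uniform unit vector orthogonal to $u$, independent of $x$. With $D=\operatorname{diag}(f)$,
$$Gf-Ff=y\big(\langle W,DW\rangle-\langle u,Du\rangle\big)+2x\sqrt y\,\langle W,Du\rangle .$$
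The product of the two terms has mean zero because $W$ is symmetric. Hence $h^2(K)\le4\,\mathbf Ey^2+4\,\mathbf Ey/(d-1)$. Since $d/r\to0$,
$$m(M,d)\ge(1-o(1))\,\frac{(d-1)M^2}{4j_d^2}\qquad(M\to\infty,\ d\le M^{1/4}). \tag{9}$$

**Unbiased smoothers.** The two smoothers above need not be exactly unbiased. To remove the bias at the cost of a constant factor, we extend the construction of Gavrea (1996) from two points to $d$ points.

Let $U_k$ be the smoother that makes $k$ draws from $F$ and gives them independent of their values a vector of Dirichlet$(1,\dots,1)$ weights. This is the genuine Bernstein–Durrmeyer operator. It is unbiased, has degree $k$, and satisfies $\operatorname{Var}(Gf)=2\operatorname{Var}_F(f)/(k+1)$.

Consider the open face of the simplex on which the support is a given set $A$ of size $a\le k$. Summing over the counts $l_i+1$ of the points $i\in A$, we find that $U_k$ has on this face the density
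$$k!\,(k-1)!\,\prod_{i\in A}p_i\sum_{|l|=k-a}\ \prod_{i\in A}\frac{(p_ig_i)^{l_i}}{l_i!\,(l_i+1)!}
\ =\ \frac{k!\,(k-1)!}{(k-a)!^2}\ \mathbf E\,Z^{k-a}\prod_{i\in A}p_i \tag{10}$$
at the point $g$. Here $Z=|\sum_{i\in A}\sqrt{p_ig_i}\,\zeta_i|^2\in[0,1]$, and the $\zeta_i$ are independent and uniform on the complex unit disk. The identity, which is of the type used by Koornwinder (1974), follows from the multinomial theorem and $\mathbf E\,\zeta^l\bar\zeta^{\,l'}=\mathbf 1_{l=l'}/(l+1)$.

Assume $M\ge4d$ and put $L=2d$. Let $Q(t)=\sum b_nt^n$ have degree $M-L$ and be nonnegative on $[0,1]$. Define
$$K=\sum_{k=L}^Mw_kU_k,\qquad w_k=b_{k-L}\,\frac{(k-L)!}{k!} .$$
Beta integrals give
$$\sum w_k=\int_0^1\frac{Q(t)(1-t)^{L-1}}{(L-1)!}\,dt,\qquad\sum\frac{w_k}{k+1}=\int_0^1\frac{Q(t)(1-t)^{L}}{L!}\,dt,$$
and we scale $Q$ so that $\sum w_k=1$.

The $w_k$ may be negative, so we must check that $K$ is positive. For $a\le d$,
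$$\frac{k!\,(k-1)!}{(k-a)!^2}\cdot\frac{(k-L)!}{k!}=\prod_{i=0}^{2a-2}\Big(1+\frac{\lfloor i/2\rfloor}{k-i}\Big)\prod_{i=2a-1}^{L-1}\frac1{k-i} .$$
Now $1/(k-i)=\int_0^1t^{k-L}\,t^{L-1-i}\,dt$, and moment sequences on $[0,1]$ are closed under sums and products. The displayed expression therefore equals $\int t^{k-L}\,d\pi_a(t)$ for a positive measure $\pi_a$ on $[0,1]$. By (10), the density of $K$ on the face is
$$\prod_{i\in A}p_i\ \int\mathbf E\big[Z^{L-a}Q(tZ)\big]\,d\pi_a(t)\ \ge\ 0 .$$

So $K$ is an unbiased smoother of degree $M$, and $\operatorname{Var}(Gf)=\gamma\operatorname{Var}_F(f)$ with
$$\gamma=\frac2L\cdot\frac{\int_0^1Q(t)(1-t)^L\,dt}{\int_0^1Q(t)(1-t)^{L-1}\,dt} .$$
Take $Q(x^2)$ proportional to the kernel $\kappa_{M-L}(x)$ for the sphere in dimension $2L+1$, whose weight is $(1-x^2)^{L-1}$. After the substitution $t=x^2$, the ratio of integrals is the mean of $1-x^2$ in (7), reweighted by $|x|$. This reweighting can only lower the mean of a decreasing function of $|x|$. Hence $\gamma\le j_{4d+1}^2/\big(d(M-2d)^2\big)$, and we obtain:

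**Theorem 4:** *For $M\ge4d$ there is an unbiased smoother of degree $M$ on $d$ points such that, for all $F$ and $f$,*
$$\operatorname{Var}(Gf)\le\frac{Cd}{M^2}\operatorname{Var}_F(f).$$

## 7 The Best Effective Resample Size

We now bound the effective resample size of an arbitrary smoother $K$ of degree $M$, biased or not. We draw $F$ from a prior and regard $G$ as an observation. Its likelihood $\ell(p,G)$ is a nonnegative polynomial, which limits what $G$ can reveal about $F$.

**The case of large $d/M$.** Let $\omega=(M/d)^{1/4}\le1/2$, and put $n=\lceil M/\omega\rceil$ and $\eta=\omega^2$. Let $F$ be the empirical distribution of independent uniform points $X_1,\dots,X_n$ in $\{1,\dots,d\}$, and let $S$ be its support. Define
$$B=\{i:G_i>1/(\eta d)\},\qquad Y=\#\{l:X_l\in B\}.$$
The set $B$ depends only on $G$, and $\beta=|B|/d\le\eta$. We show that on average it catches hardly more than $M$ of the points.

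For fixed $G$, the likelihood is a sum of terms each of which depends on at most $M$ of the $X_l$. Therefore
$$\mathbf E[z^Y\mid G]=(1-\beta+\beta z)^{n-M}\,w(z)$$
for a polynomial $w$ of degree at most $M$. On the circle $|z|=1$ the left side is at most one in modulus, so $|w(z)|\le(1-2\eta)^{-n}$ there. The maximum principle for $z^Mw(1/z)$ gives $|w(e)|\le e^M(1-2\eta)^{-n}$. As $\eta\le1/4$,
$$\mathbf E[e^Y\mid G]\le e^M\Big(\frac{1+(e-1)\eta}{1-2\eta}\Big)^n\le e^{M+5n\eta}.$$
By Jensen's inequality, $\mathbf EY\le M'$, where $M'=M+5n\eta$.

Let $f$ have independent random signs on $S$ and equal $1$ elsewhere. This choice shows that
$$h^2(K)\ \ge\ \mathbf E\Big[G(S^c)^2+\sum_{i\in S}(G_i-p_i)^2\Big].$$
On the other hand, the total mass of $G$ splits as
$$1=\Big[G(S^c)+\sum_{i\in S\cap B}(G_i-p_i)\Big]+F(B)+G(S\setminus B).$$
The bracket has at most $Y+1$ terms, $F(B)=Y/n$, and $G(S\setminus B)\le n/(\eta d)$. Taking expectations and using Cauchy–Schwarz,
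$$1\le\sqrt{(M'+1)\,h^2(K)}+\frac{M'}n+\frac n{\eta d} .$$
The last two terms are $O(\omega)$, and $M'=M(1+O(\omega))$. Whenever $d/M$ exceeds an absolute constant, we thus have
$$m(M,d)\le(M+1)\big(1+C(M/d)^{1/4}\big). \tag{11}$$

**The case of small $d/M$.** Let $\rho=d/M\to0$, and put $r=\lceil M\rho^{1/6}\rceil$ and $\eta=\rho^{1/16}$. We want to apply (6), but $G$ carries no information about the signs of the $u_i$. We therefore concentrate the prior near $u^0=(1,\dots,1)/\sqrt d$, by giving $u$ a $\sigma$-density proportional to $(1+\langle u,u^0\rangle)^{2r}$.

The posterior density is a polynomial of degree at most $2(M+r)$. By (5) and (6), every estimator $v=v(G)$ satisfies
$$\big(\mathbf E|u-v|^2\big)^{1/2}\ge\sin\varphi_{M+r+1}=(1+o(1))\,j_d/M. \tag{12}$$
Let $a=(1-\eta)/\sqrt d$, and take $v_i=\max(\sqrt{G_i},a)$ and $\tilde u_i=\max(|u_i|,a)$. With $z_i=\sqrt d\,u_i-1$ we have
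$$|\tilde u-v|\le\frac{|p-G|}{2a},\qquad(u_i-\tilde u_i)^2\le4(a-u_i)_+^2\le\frac{4z_i^6}{d\,\eta^4} .$$

Under the prior, $u=(1-2\xi)u^0+2\sqrt{\xi(1-\xi)}\,W$. Here $\xi$ is Beta$\big(\frac{d-1}2,\frac{d-1}2+2r\big)$, and $W$ is an independent uniform unit vector orthogonal to $u^0$. It follows that $|z_i|\le2\sqrt\xi\,(1+\sqrt d\,|W_i|)$. Since $\mathbf E\xi^3\le C(d/r)^3$ and $\mathbf EW_i^6\le C/d^3$,
$$\mathbf E|u-\tilde u|^2\le C(d/r)^3\eta^{-4}\le C\rho^{9/4}=o(j_d^2/M^2).$$
The triangle inequality and (12) now give
$$\mathbf E|G-p|^2\ge(1-o(1))\,\frac{4j_d^2}{dM^2} .$$

By (3), the left side is at most $h^2(K)$. For even $d$ we can do slightly better by choosing $f$ uniformly among the sign vectors with sum zero. Distinct signs then have correlation $-1/(d-1)$, and $\sum(G_i-p_i)=0$, so $h^2(K)\ge\frac d{d-1}\mathbf E|G-p|^2$. Therefore
$$m(M,d)\le(1+o(1))\,\frac{d\,M^2}{4j_d^2}\qquad(d/M\to0), \tag{13}$$
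and for even $d$ the factor $d$ in the numerator can be replaced by $d-1$.

**The remaining cases.** The quantity $m(M,d)$ is nondecreasing in $M$. It is also nonincreasing in $d$: we can restrict a smoother to distributions on a subset and move all outside mass of $G$ to one point of that subset, without increasing the degree or the bandwidth.

By (13) there is $\rho_0>0$ such that $m(M,d)\le CM^2/d$ for $d\le\rho_0M$. For larger $d$, comparison with $\lfloor\rho_0M\rfloor$ points gives $m(M,d)\le CM$ when $\rho_0M\ge2$. Monotonicity in $M$ covers the finitely many smaller degrees.

A matching lower bound for $m_0$ comes from Theorem 4 when $M\ge4d$, and from bagging when $M<4d$. Together with (8), (9), (11), (13) and $j_d/d\to1/2$, this completes the picture:

**Theorem 5:** *For all $M\ge1$ and $d\ge2$,*
$$c\,\Big(M+\frac{M^2}d\Big)\ \le\ m_0(M,d)\ \le\ m(M,d)\ \le\ C\,\Big(M+\frac{M^2}d\Big).$$
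*If $M$ and $d$ both tend to infinity, then*
$$m(M,d)\ge(1-o(1))\Big(M+\frac{M^2}d\Big),$$
*and $m(M,d)\sim M+M^2/d$ if in addition $d/M\to0$ or $d/M\to\infty$. For fixed even $d$ and $M\to\infty$,*
$$m(M,d)\sim\frac{(d-1)M^2}{4j_d^2}.$$
*In particular, as $M\to\infty$, bagging is asymptotically optimal, in the sense that $m(M,d)/M\to1$, if and only if $d/M\to\infty$.*

For the "only if" part, pass to a subsequence on which $d/M$ is bounded. If $d$ stays bounded along it, the first assertion gives $m/M\to\infty$. Otherwise the second assertion keeps $m/M$ away from one along a further subsequence.

We have not determined the asymptotic constant when $d/M$ tends to a finite positive limit, nor the constant for $m_0$ when $d/M$ stays bounded. For fixed odd $d$ our two bounds differ by the factor $d/(d-1)$.

The restriction argument also applies to infinite sample spaces. Letting $d\to\infty$ in (11) shows that on such a space every smoother of degree $M$ has effective resample size at most $M+1$. Giving up unbiasedness is therefore worth at most one draw.

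For conventional bagging of $N$ distinct observations we have $d=N$ and resample size $N$, which lies outside the range where bagging is optimal. Theorem 3 quantifies the slack in two ways. With the same length $N+1$, one can smooth over reweightings of the data with effective resample size $(2-o(1))N$. Alternatively, one can reproduce every $N$-bagged functional with $0\le\theta\le1$ on all reweightings, up to an error exponentially small in $N$, by a smoother of degree $\lceil\alpha N\rceil$. This works for any fixed $\alpha>0$ with $\alpha+\alpha^2>1$, that is, for $\alpha>(\sqrt5-1)/2=0.618\ldots$
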